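# Minimax Risk as an Effective Resistance: Nonparametric Regression With Gaussian Random Walk Regressors and Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression from $T$ observations when the regressor is a rescaled Gaussian random walk in dimension $d\ge2$. The errors are an independent Gaussian AR(1) process with unit variance and root $0\le\rho\le1-1/T$. The regression function has Hölder smoothness $s>1$ and is estimated at the design points, up to an additive constant. We characterize the minimax mean squared error, up to logarithmic factors, for all such $d$, $s$ and $\rho$. When $1-\rho\le T^{-s/(2s+1)}$, it is $1-\rho$ times the mean effective resistance of an explicit network built on the regressor path. It can be attained without knowing $\rho$. For $d\ge4$ we compute the rate over the whole range of $\rho$. In the spurious regression case $\rho=1-1/T$ it is $T^{-1+1/s+o(1)}$. For $d=2,3$ the rate in that case is polynomially faster than this and polynomially slower than $1/T$. We bound its exponent through Brownian cut points and loop-erased random walk, but do not find its exact value.

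## 1 Introduction

How much can be gained from error autocorrelation in nonparametric regression is a long-standing question in time series econometrics. The usual model is

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

with $m$ smooth and $\epsilon_t$ autoregressive. For stationary regressors, Xiao et al. (2003), Su and Ullah (2006) and Linton and Mammen (2008) reduce the asymptotic variance of kernel estimators by pre-whitening. The gain is a constant factor. Y. Yang (2001) derives minimax rates for independent regressors and dependent errors.

K. Yang (2013) proposes a one-step alternative, which applies the AR(1) transformation only to observations inside the smoothing window. The variance reduction stated there treats the transformed errors as white noise. However, if $X_{t-1}$ is outside the window, the $t$th transformed error is just $\epsilon_t$. With independent regressors this happens for all but a vanishing fraction of the window. The device has force when consecutive regressors are close together, as they are for integrated economic series.

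Kernel regression on a recurrent integrated regressor with stationary errors is studied by Karlsen et al. (2007) and Wang and Phillips (2009). If the errors also have a root near one, regression in levels is spurious (Granger and Newbold 1974; Phillips 2009). For linear $m$, differencing as in Cochrane and Orcutt (1949) restores the parametric rate. For unknown $m$, a local regression in differences estimates only derivatives. These must then be integrated along a rough path which, with several regressors, fills no open set.

In this paper we find how well $m$ can be recovered along such a path. We take $d\ge2$ Gaussian random walk regressors, independent Gaussian AR(1) errors, and Hölder smoothness $s>1$. For strongly correlated errors the minimax risk is, up to logarithms, a multiple of the resistance of the path viewed as an electrical network. Self-intersections help because they provide several routes of integration. A polynomial rate is possible in every fixed dimension, even at the unit root. Reaching it requires cancellation among the local biases, and for $d\ge4$ at the unit root we show that no worst-case analysis conditional on the regressors can give it.

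Several ingredients come from earlier work. The identity between least squares variance and resistance, for independent unbiased measurements on a given graph, is classical (see Barooah and Hespanha 2007). Our correction of the local fits is an augmented inverse probability weighting in the sense of Robins et al. (1994). The averaging in Lemma A.2 is the one behind Calderón's reproducing formula. Bounding the resistance of a random walk path by cut points and by loop-erased length goes back to Burdzy and Lawler (1990).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 The Model and the Estimator

Let $X_t=B(t/T)$, where $B$ is a Brownian motion in $\mathbb R^d$. Thus $X_t$ is a Gaussian random walk divided by $\sqrt T$, a scaling of the kind used by Saikkonen and Choi (2004). Let the errors have root $\rho=1-\kappa$ and variance of order one. Write $\Delta y_t=y_t-y_{t-1}$, $\underline m=(m(X_t))_{t\le T}$, $p=\lceil s\rceil$ and $\Lambda=\log T$. The loss of an estimate $\hat m\in\mathbb R^T$ is $V(\hat m-\underline m)$, where

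$$V(y)=\min_{c\in\mathbb R}\frac1T\sum_{t=1}^T(y_t-c)^2 .$$

The constant is removed because it cannot be estimated consistently when $\kappa=1/T$. Estimating it by the sample mean adds $O(1/(\kappa T))$ to the risk.

Put $\kappa_*=T^{-s/(2s+1)}$. If $\kappa>\kappa_*$, split the sample into $N=\lceil(\kappa T)^{1/(s+1)}\rceil$ consecutive blocks of nearly equal size. In each block fit a polynomial of degree $p$ in $X_t$ by ordinary least squares.

If $\kappa\le\kappa_*$, set

$$N=\lceil\kappa^{-1/s}\rceil,\qquad \lambda=\kappa^2T/N\le1,\tag{2}$$

and proceed as follows. Complete the path $B$ on $[0,1]$ by drawing from its conditional law given the regressors. Draw $\tau$ uniformly from $[2/3,1]$, and put $h=(\tau/N)^{1/2}$ and $n=Th^2$. We treat separately the two windows $\tau_0<t/T\le\tau_0+\tau$ with $\tau_0\in\{0,1-\tau\}$. In one window define

$$W(u)=\frac{B(\tau_0+h^2u)-B(\tau_0)}{h},\qquad u_t=\frac{t/T-\tau_0}{h^2},\qquad x_t=W(u_t).$$

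For $1\le i\le N$, block $i$ consists of the $t$ with $u_t\in(i-1,i]$. Its node is $S_i=W(i-\frac12)$.

*Step 1: local fit in differences.* Let $\mathcal T_i$ contain the $t$ with $u_{t-1},u_t\in(i-1,i-\frac12]$. Let $\hat P_i$ minimize

$$\sum_{t\in\mathcal T_i}\{\Delta Y_t-\Delta P(x_t)\}^2$$

over polynomials of degree at most $p$ with $P(S_i)=0$.

*Step 2: correction.* Let $\varphi_v$ be the $N(0,vI_d)$ density and let $\delta=1/\Lambda$. Fix a smooth radial kernel $K_0$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,p$. Put $K=\delta^{-d}K_0(\cdot/\delta)$ and $\mathcal KF=F*\varphi_{1/n}*K$.

Let $\mathcal T_i'$ contain the $t$ with $u_{t-1},u_t\in i-\frac12+[\delta^2,2\delta^2]$. For such $t$ put

$$\pi_t(x,x')=\frac{\varphi_{u_{t-1}-i+1/2}(x-S_i)\,\varphi_{i-u_t}(W(i)-x')}{\varphi_{1/2}(W(i)-S_i)}.$$

For each multi-index with $1\le|\alpha|\le p$, choose a coordinate $l$ with $\alpha_l\ge1$, let $e_l$ be its unit vector, and define

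$$w_{t\alpha}=\frac{n}{|\mathcal T_i'|}\,\frac{(\partial^{\alpha-e_l}K)(S_i-x_{t-1})\,(\Delta x_t)_l}{\pi_t(x_{t-1},x_t)},$$

$$\hat b_{i\alpha}=\partial^\alpha\mathcal K\hat P_i(S_i)+\sum_{t\in\mathcal T_i'}w_{t\alpha}\{\Delta Y_t-\Delta\hat P_i(x_t)\}.$$

*Step 3: weighted least squares on the network.* Set

$$\ell_{ij}=1+|S_i-S_j|,\qquad c_{ij}=\ell_{ij}^{-2s-4},\qquad \hat D_{ij}=\sum_{1\le|\alpha|\le p}\hat b_{i\alpha}\frac{(S_j-S_i)^\alpha}{\alpha!}.\tag{3}$$

Let $\bar Y_i$ be the mean of $Y_t-\hat P_i(x_t)$ over block $i$. Compute

$$\hat g=\arg\min_{g\in\mathbb R^N}\Big\{\sum_{i<j}c_{ij}(g_j-g_i-\hat D_{ij})^2+\lambda\sum_i(g_i-\bar Y_i)^2\Big\},\tag{4}$$

and estimate $m(X_t)$ in block $i$ by $\hat g_i+\hat P_i(x_t)$.

Shift the second window's estimate so that the two estimates have the same mean on their overlap. Use the first estimate on its window and the second on the rest of the sample.

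For every $\kappa$, finish by subtracting the sample mean of the estimate and truncating its entries to $[-T,T]$. Call the result $\hat m_\kappa$. Since $V$ is convex, averaging over the auxiliary draws gives a nonrandomized estimator with no larger risk.

## 3 Asymptotic Properties

We work under three assumptions.

**Assumption 1** *$d\ge2$ and $X_t=B(t/T)$, where $B$ is a standard Brownian motion in $\mathbb R^d$ started from $B(0)\sim N(0,I_d)$.*

**Assumption 2** *The error vector is centered Gaussian and independent of $B$. Its covariance satisfies $C_0^{-1}\Sigma_\rho\preceq\Sigma\preceq C_0\Sigma_\rho$, where $\Sigma_\rho=[\rho^{|t-t'|}]$, $\rho=1-\kappa$ and $1/T\le\kappa\le1$.*

**Assumption 3** *$s>1$ and $m$ belongs to the following class $\mathcal H$. The partial derivatives of orders $1,\dots,p-1$ are bounded by $C_1$, and those of order $p-1$ are Hölder with exponent $s-p+1$ and constant $C_1$.*

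Assumption 2 allows any Gaussian stationary errors whose spectral density is within a constant factor of the AR(1) density. With $\kappa=1/T$ it also allows a Gaussian random walk with a standard normal start and increment variance $1/T$.

Below, $c$ and $C$ denote positive constants. We write $A\lesssim A'$ if $A\le C\Lambda^CA'$ for large $T$, with $C$ depending only on $d,s,C_0,C_1$ and $K_0$. We write $A\approx A'$ if both directions hold. The minimax risk is

$$R_T=\inf_{\hat m}\sup_{m\in\mathcal H}E\,V(\hat m-\underline m),$$

where the estimators may use $\Sigma$.

The nodes $S_1,\dots,S_N$ have standard Gaussian increments. Join them by the conductances $c_{ij}$ in (3), and let $0=\mu_1<\mu_2\le\dots\le\mu_N$ be the eigenvalues of the quadratic form

$$\mathcal E(g)=\sum_{i<j}c_{ij}(g_i-g_j)^2 .$$

Join every node also to a common ground by conductance $\lambda$, and let $\mathcal R_{ij}$ be the effective resistance between $i$ and $j$. Define

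$$G_N(\lambda)=E\,\frac1N\sum_{k=2}^N\frac1{\lambda+\mu_k}=E\,\frac1{N^2}\sum_{i<j}\mathcal R_{ij}.$$

**Theorem 3.1** *Under Assumptions 1 to 3, uniformly in $\kappa$,*

$$R_T\approx\sup_{m\in\mathcal H}E\,V(\hat m_\kappa-\underline m)\approx\begin{cases}(\kappa T)^{-s/(s+1)},&\kappa>\kappa_*,\\ \kappa\,G_N(\lambda),&\kappa\le\kappa_*,\end{cases}$$

*with $N$ and $\lambda$ as in (2).*

Two exponents enter the evaluation of the resistance. The Brownian intersection exponent satisfies $\xi_2=5/4$ (Lawler et al. 2001) and $1/2<\xi_3<1$ (see Lawler and Vermesi 2012). The growth exponent of loop-erased random walk satisfies $\beta_2=5/4$ (Kenyon 2000) and $1<\beta_3\le5/3$ (see Shiraishi 2018).

**Theorem 3.2** *Under Assumptions 1 to 3, let $\kappa=T^{-a}$ with $a\in[0,1]$ fixed, and put*

$$e(a)=\begin{cases}(1-a)s/(s+1),&0\le a\le s/(2s+1),\\ (s-a)/(2s),&s/(2s+1)\le a\le s/(2s-1),\\ a(s-1)/s,&s/(2s-1)\le a\le1.\end{cases}$$

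*(i) For every $d\ge2$, $R_T\lesssim T^{-e(a)}$.*

*(ii) If $d\ge4$, or if $a\le s/(2s+1)$, then $R_T=T^{-e(a)+o(1)}$.*

*(iii) If $d\in\{2,3\}$ and $a\ge s/(2s-1)$, then*

$$\kappa^{\,1-(2-\xi_d)/(2s)}\,T^{-o(1)}\le R_T\le\kappa^{\,1-\beta_d/(2s)}\,T^{o(1)}.$$

Three comments are in order.

**Remark 1:** Local fits that ignore the correlation in their weights are rate optimal for $a\le s/(2s+1)$. Beyond this point the minimax rate improves polynomially on $(\kappa T)^{-s/(s+1)}$. The exponent $e(a)$ never falls below $(s-1)/(2s-1)$, and it does not depend on $d$.

**Remark 2:** Take $s=2$ and $\rho=1-1/T$. Up to factors $T^{o(1)}$, the risk is $T^{-1/2}$ for $d\ge4$, and it lies between $T^{-13/16}$ and $T^{-11/16}$ for $d=2$. For no finite $s$ and no $d\ge2$ does it reach the rate $1/T$ of the linear model.

**Remark 3:** The noise in the local fits accumulates like a sum of independent terms. Their biases could accumulate much faster. The proof shows that, for each fixed $m$, the randomness of the regressors prevents this.

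Bias and variance in this literature are usually computed conditionally on the regressors. The next result shows that taking the worst case over $m$ after conditioning loses a power of $T$. Robins and Ritov (1997) discuss a related failure of conditioning in another model.

**Proposition 3.3** *Under Assumptions 1 to 3, with $d\ge4$ and $\kappa=1/T$,*

$$E\,\inf_{\hat m}\sup_{m\in\mathcal H}E\{V(\hat m-\underline m)\mid X_1,\dots,X_T\}\ \ge\ T^{-\max(s-2,0)/(s-1)-o(1)}.$$

For $s\le2$ the conditional problem therefore admits no polynomial rate.

In practice $\rho$ is unknown. Round $T^{-1}\sum_{t\ge2}(\Delta Y_t)^2$ up to a power of two, truncate it to $[1/T,1]$, and call the result $\hat\kappa$.

**Theorem 3.4** *Under Assumptions 1 to 3, uniformly in $\kappa$,*

$$\sup_{m\in\mathcal H}E\,V(\hat m_{\hat\kappa}-\underline m)\lesssim R_T.$$

## 4 Conclusion

With two or more Gaussian random walk regressors and strongly autocorrelated Gaussian errors, the accuracy of nonparametric regression is governed by the resistance of the regressor path. Local fits in differences, corrected and then joined by one weighted least squares step, attain this accuracy up to logarithms without knowledge of the root.

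We have not determined the exact growth of $G_N(\lambda)$ for $d=2,3$, nor shown that it has a limiting exponent. Bäumler and Hutchcroft (2026) establish a resistance exponent for the Brownian trace. Our network also conducts across near misses, and we do not know whether it has the same exponent. Unknown smoothness and non-Gaussian regressors also remain to be treated.

## A Technical Appendix

### A.1 Preliminaries

A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Centering and truncating an estimate does not increase its loss when the centered entries of $\underline m$ lie in $[-T,T]$. This holds w.o.p., uniformly over $\mathcal H$. After truncation the loss is at most $2T^2+2V(\underline m)$. Events of negligible probability may therefore be discarded from the risk. They may also be discarded from $G_N(\lambda)$, because $1/\lambda\le T^2$.

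Assumption 2 implies

$$\operatorname{Cov}(\epsilon)\preceq\frac C\kappa I,\qquad \operatorname{Cov}(\Delta\epsilon)\preceq C\kappa I,\qquad y'\Sigma^{-1}y\le C\Big\{\kappa\sum y_t^2+\frac1\kappa\sum(\Delta y_t)^2\Big\}.\tag{A1}$$

The first two bounds follow from the spectral density, which is of order $\kappa/(\kappa^2+\omega^2)$ on $[-\pi,\pi]$. For the third, use

$$y'\Sigma_\rho^{-1}y=y_1^2+(1-\rho^2)^{-1}\sum_{t\ge2}(\Delta y_t+\kappa y_{t-1})^2,$$

and average the inequality $y_1^2\le2y_t^2+2t\sum_{t'}(\Delta y_{t'})^2$ over $t\le1/\kappa$.

Throughout, $T^c\le N\le T$. The following hold w.o.p.

(P1) $|W(u)-W(v)|\le\Lambda(|u-v|+1/T)^{1/2}$ for all $u,v\in[0,N]$.

(P2) Every ball of radius $r\ge1$ contains $\lesssim r^2$ nodes.

Property (P1) follows from the Gaussian maximal inequality and a union bound. For (P2), project on two coordinates. The probability of being in a given ball of radius $2r$ after $k$ steps is at most $Cr^2/k$. So the expected number of visits is at most $Cr^2\Lambda$, from any starting point. By Markov's inequality and the strong Markov property, more than $Cr^2\Lambda^3$ visits have negligible probability. Apply this to the visits after time $i$ to balls of dyadic radii centered at $S_i$. For an arbitrary ball, take $S_i$ to be its first node.

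Summing (P2) over dyadic shells gives

$$\max_i\sum_j\ell_{ij}^{-2}\lesssim1.\tag{A2}$$

In particular $\mu_N\lesssim1$ w.o.p., so $G_N(\lambda)\gtrsim1$ for $\lambda\le1$.

### A.2 Proof of Theorem 3.1: the upper bound

If $\kappa>\kappa_*$, the estimator before truncation is a projection of rank at most $CN$. Taylor's theorem and (A1) bound its risk by $CN^{-s}+CN/(\kappa T)$, as required.

Now let $\kappa\le\kappa_*$. Then $h^{2s}\le\kappa$ and $n\ge cT^{1-1/s}$. The overlap of the windows has at least $T/4$ points. Hence the loss after gluing is at most a constant times the sum of the two within-window centered losses, and it suffices to treat one window.

Put $f(x)=m(B(\tau_0)+hx)$, so that $Y_t=f(x_t)+\epsilon_t$. The process $W$ is a standard Brownian motion independent of $(\tau,B(\tau_0))$. Let $\mathcal G$ be generated by $\tau$, $B(\tau_0)$, $W(N)$, and $W$ on the intervals $[i-1,i-\frac12]$. Given $\mathcal G$, the remaining pieces of $W$ are independent Brownian bridges. Define

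$$\|F\|_i=\sup_x\frac{|\nabla F(x)|}{(1+|x-S_i|)^p}.$$

We claim that w.o.p.

(P3) $\sum_{t\in\mathcal T_i}\{\Delta P(x_t)\}^2\gtrsim\|P\|_i^2$ for all $i$ and all polynomials $P$ of degree at most $p$.

To see this, condition on $\tau$ and take $\lceil\Lambda^2\rceil$ disjoint runs of $n_1\gtrsim n$ consecutive indices in $\mathcal T_i$. After translation and scaling by $(n/n_1)^{1/2}$, a run is a Brownian motion $B'$ on $[0,1]$ sampled at mesh $1/n_1$. Its quadratic form, on polynomials modulo constants, converges in law to $\int_0^1|\nabla P(B'(u))|^2du$.

This limit is almost surely positive definite. Indeed, values of $B'$ at distinct positive times have a joint density, so almost surely no nonzero polynomial of degree at most $p$ vanishes on the path. Each run therefore has smallest eigenvalue at least $c$ with probability at least $1/2$, independently of the others. So w.o.p. one run succeeds in every block. By (P1), undoing the translation and scaling costs only a power of $\Lambda$. This proves (P3).

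Let $\Omega\in\mathcal G$ be the event on which (P2) and (P3) hold, (P1) holds at the times included in $\mathcal G$, and $|B(\tau_0)|\le\Lambda$. It holds w.o.p.

**Lemma A.1** *On $\Omega$ we have $E(\|\hat P_i-f\|_i^2\mid B,\tau)\lesssim\kappa$. Moreover, for $1\le|\alpha|\le p$ and $\mathcal G$-measurable numbers $y_i$,*

$$E\Big[\Big\{\sum_iy_i\big(\hat b_{i\alpha}-\partial^\alpha\mathcal Kf(S_i)\big)\Big\}^2\,\Big|\,\mathcal G\Big]\lesssim\kappa\sum_iy_i^2.$$

**Proof** Write $\hat P_i=P_i^f+P_i^\epsilon$ for the signal and noise parts. The Taylor polynomial $P_0$ of $f$ at $S_i$, of degree $p-1$, satisfies $\|f-P_0\|_i\le Ch^s$. By (P1), $\sum_{\mathcal T_i}\{\Delta F(x_t)\}^2\lesssim\|F\|_i^2$ for every $F$. Least squares is a projection of bounded rank, so (P3) and (A1) give

$$\|P_i^f-f\|_i\lesssim h^s,\qquad E(\|P_i^\epsilon\|_i^2\mid B,\tau)\lesssim\kappa.$$

This proves the first claim.

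For $t\in\mathcal T_i'$, the density of $(x_{t-1},x_t)$ given $\mathcal G$ is $\pi_t(x,x')\varphi_{1/n}(x'-x)$. Gaussian integration by parts gives

$$n\int z_l\,\varphi_{1/n}(z)\{F(x+z)-F(x)\}\,dz=\partial_l(F*\varphi_{1/n})(x).$$

Consequently, for $\mathcal G$-measurable $F$ with $\|F\|_i<\infty$,

$$E\Big\{\sum_{\mathcal T_i'}w_{t\alpha}\Delta F(x_t)\,\Big|\,\mathcal G\Big\}=\partial^\alpha\mathcal KF(S_i).\tag{A3}$$

The weight vanishes unless $|x-S_i|\le\delta$, and there the first factor of $\pi_t$ is at least $c$. Put $D=W(i)-S_i$ and $z=x'-S_i$. The ratio of the other two factors is at least

$$\exp\{-C(\delta^2|D|^2+|D||z|+|z|^2)\}.$$

Since $|D|\le\Lambda=1/\delta$, we obtain

$$1/\pi_t(x,x')\le C\exp\{C\Lambda|x'-x|+C|x'-x|^2\}.$$

Now integrate, using $|\mathcal T_i'|\gtrsim n\ge T^c$. This gives $E(w_{t\alpha}^2\mid\mathcal G)\lesssim1/n$ and $E[\{w_{t\alpha}\Delta F(x_t)\}^2\mid\mathcal G]\lesssim\|F\|_i^2/n^2$. By summation and Minkowski's inequality,

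$$E\Big(\sum_{\mathcal T_i'}w_{t\alpha}^2\,\Big|\,\mathcal G\Big)\lesssim1,\qquad E\Big[\Big\{\sum_{\mathcal T_i'}w_{t\alpha}\Delta F(x_t)\Big\}^2\,\Big|\,\mathcal G\Big]\lesssim\|F\|_i^2.\tag{A4}$$

Apply (A3) and (A4) to $F=f-P_i^f$. The signal parts of $\hat b_{i\alpha}-\partial^\alpha\mathcal Kf(S_i)$ have conditional mean zero and variance $\lesssim\kappa$. They are conditionally independent across $i$, because they depend on different bridges.

The noise part of $\hat b_{i\alpha}$ is a linear form in $\Delta\epsilon_t$, $t\in\mathcal T_i\cup\mathcal T_i'$. By (P3), and by (A4) applied to the monomials centered at $S_i$, the sum of its squared coefficients has conditional mean $\lesssim1$. These index sets are disjoint for different $i$, so the second bound in (A1) finishes the proof. ∎

The next lemma gives the cancellation of biases. Let $\mathcal D=(|S_i-S_j|)_{i,j}$. For numbers $\theta_{ij}$ depending only on $\mathcal D$, put $\|\theta\|^2=\sum_{i<j}\theta_{ij}^2/c_{ij}$ and

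$$\Theta(F)=\sum_{i<j}\theta_{ij}\Big\{F(S_j)-\sum_{|\alpha|\le p}\partial^\alpha F(S_i)\frac{(S_j-S_i)^\alpha}{\alpha!}\Big\}.$$

**Lemma A.2** *Uniformly over $m\in\mathcal H$, $E\{1_\Omega\,\Theta(\mathcal Kf)^2\mid\mathcal D\}\lesssim\kappa\|\theta\|^2$.*

**Proof** Property (P2) depends only on $\mathcal D$, and we may assume it. Let $\mathcal F$ denote the Fourier transform, and put $\psi(\eta)=\Theta(x\mapsto e^{\mathrm i\eta'x})$. We first show that for all $r>0$,

$$r^d\int_{|\eta|\le1/r}|\psi(\eta)|^2d\eta\lesssim(1+r)^2r^{-2s-2}\|\theta\|^2.\tag{A5}$$

Let $\phi$ be a smooth even probability density supported in the unit ball, and put $\phi_y=\phi((\cdot-y)/r)$. Since $\mathcal F\phi\ge\cos1$ on the unit ball, Plancherel's identity bounds the left side of (A5) by $Cr^{-d}\int\Theta(\phi_y)^2dy$.

The Taylor remainder of $\phi_y$ for the pair $(i,j)$ vanishes unless $S_i$ or $S_j$ is within $r$ of $y$. Write $\sum^y$ for the sum over such pairs. With $v=|S_i-S_j|/r$, the remainder is at most $C\min(v^p,v^{p+1})\le Cv^{s+1}$, because $p\le s+1\le p+1$. By Cauchy–Schwarz, (P2) and (A2),

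$$\Theta(\phi_y)^2\le C\Big({\sum}^y\frac{\theta_{ij}^2}{c_{ij}}\Big)\Big(r^{-2s-2}{\sum}^y\ell_{ij}^{-2}\Big)\lesssim(1+r)^2r^{-2s-2}\,{\sum}^y\frac{\theta_{ij}^2}{c_{ij}}.$$

Integration over $y$ proves (A5).

Since $h^2/n=1/T$, we have $(f*\varphi_{1/n})(x)=\bar m(B(\tau_0)+hx)$ for the fixed function $\bar m=m*\varphi_{1/T}\in\mathcal H$. On $\Omega$, only its values in the ball of radius $3\Lambda$ enter $\Theta(\mathcal Kf)$, and $\Theta$ annihilates constants. We may thus replace $\bar m$ by $m_0$, the product of $\bar m-\bar m(0)$ and a smooth cutoff supported in the ball of radius $4\Lambda$.

The function $m_0$ has $L^2$ norm $\lesssim1$. Its $p$th difference with step $y$, $|y|\le1$, has $L^2$ norm $\lesssim|y|^s$. Averaging Plancherel's identity over steps in a ball gives

$$\int_{|\omega|\ge R}|\mathcal Fm_0(\omega)|^2d\omega\lesssim\min(1,R^{-2s}).\tag{A6}$$

Now drop the indicator of $\Omega$. Applying an independent uniform rotation $U$ to the nodes changes neither their law nor $\mathcal D$. Taylor expansion and convolution with $K$ commute with rotations. It therefore suffices to fix the nodes and bound the second moment of

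$$\int\mathcal Fm_0(\omega)\,e^{\mathrm i\omega'B(\tau_0)}\,(\psi\,\mathcal FK)(hU'\omega)\,d\omega.$$

Given $(\tau,U)$, the vector $B(\tau_0)$ has density at most one. By Plancherel's identity the second moment is at most

$$C\int|\mathcal Fm_0(\omega)|^2\,E\,|(\psi\,\mathcal FK)(hU'\omega)|^2\,d\omega.$$

Because $\tau$ is uniform, $hU'\omega$ has a density bounded by $C|\eta|^{-d}1\{|\eta|\le|\omega|/\sqrt N\}$. By (A6), the last display is

$$\lesssim\int|\psi(\eta)\,\mathcal FK(\eta)|^2\,|\eta|^{-d}\min\{1,N^{-s}|\eta|^{-2s}\}\,d\eta.$$

Apply (A5) on the dyadic shells $1/(2r)<|\eta|\le1/r$, and use $|\mathcal FK(\eta)|\lesssim(1+|\eta|)^{-2}$. Up to powers of $\Lambda$, a shell contributes at most $\|\theta\|^2$ times

$$N^{-s}r^2\quad(r\le1),\qquad N^{-s}\quad(1\le r\le\sqrt N),\qquad r^{-2s}\quad(r\ge\sqrt N).$$

The total is $\lesssim N^{-s}\|\theta\|^2\le\kappa\|\theta\|^2$. ∎

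We now bound the risk. Put $g_i=\mathcal Kf(S_i)$. The moment conditions on $K$ give $|g_i-f(S_i)|\le C(h^s+T^{-1/2})\le C\sqrt\kappa$. For $t$ in block $i$,

$$|f(x_t)-f(S_i)-\hat P_i(x_t)|\le\|f-\hat P_i\|_i\,(1+|x_t-S_i|)^{p+1}.$$

On $\Omega$ the right side has second moment $\lesssim\kappa$, by Lemma A.1 and the moments of the bridges. Hence $\bar Y_i=g_i+\bar\epsilon_i+z_i$, where $\bar\epsilon_i$ is the block mean of the errors and $E(1_\Omega z_i^2)\lesssim\kappa$. It also follows that the within-window risk on $\Omega$ is

$$\lesssim\kappa+E\,1_\Omega\frac1N\sum_{k\ge2}\{v_k'(\hat g-g)\}^2,\tag{A7}$$

where $v_k$ are orthonormal eigenvectors of $\mathcal E$, chosen as functions of $\mathcal D$.

Fix $k$ and put $\theta_{ij}=c_{ij}(v_{kj}-v_{ki})$, so that $\|\theta\|^2=\mu_k$. Put $y_{i\alpha}=\sum_{j>i}\theta_{ij}(S_j-S_i)^\alpha/\alpha!$. The normal equations of (4) give

$$(\lambda+\mu_k)\,v_k'(\hat g-g)=\lambda v_k'z+\lambda v_k'\bar\epsilon+\sum_{\alpha,i}y_{i\alpha}\{\hat b_{i\alpha}-\partial^\alpha\mathcal Kf(S_i)\}-\Theta(\mathcal Kf).$$

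The first term contributes at most $CE(1_\Omega|z|^2)/N\lesssim\kappa$ to (A7). By (A1), the second has conditional variance at most $C\lambda^2/(\kappa n)\le C\kappa\lambda$.

Since $c_{ij}\ell_{ij}^{2p}\le\ell_{ij}^{-2}$, Cauchy–Schwarz and (A2) give $\sum_iy_{i\alpha}^2\lesssim\mu_k$. By Lemmas A.1 and A.2, the last two terms, multiplied by $1_\Omega$, have second moments $\lesssim\kappa\mu_k$ given $\mathcal D$. Thus (A7) is $\lesssim\kappa+\kappa G_N(\lambda)\lesssim\kappa G_N(\lambda)$. ∎

### A.3 Proof of Theorem 3.1: the lower bound

Use the blocks of Section 2 with $\tau=1$ and $\tau_0=0$, so that $h=N^{-1/2}$ and $n=T/N$. Reveal the whole path $B$ to the estimator. We work on the event where (P1) and (P2) hold and $|B(0)|\le\Lambda$.

Let $\phi$ now be the tensor product cardinal B-spline of degree $p+1$. For $0\le l\le L$, put $r_l=2^lh$, where $r_L\in[1,2)$. Put $\phi_{lz}(x)=\phi(x/r_l-z)$ for $z\in\mathbb Z^d$. At each level these functions form a nonnegative partition of unity with bounded overlap. They satisfy

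$$\phi_{l+1,y}=\sum_za_{zy}\phi_{lz},\qquad a_{zy}\ge0,\qquad\sum_ya_{zy}=1.$$

Keep the splines whose support meets the ball of radius $3\Lambda$, and define

$$m_\gamma=\Lambda^{-3}\sum_{l,z}r_l^s\,\gamma_{lz}\,\phi_{lz}.$$

If $\max|\gamma_{lz}|\le\Lambda$, each level has Hölder norm at most $C\Lambda^{-2}$, so $m_\gamma\in\mathcal H$ for large $T$.

Give $\gamma$ the standard normal prior. Then $m_\gamma\in\mathcal H$ w.o.p. By the truncation argument in A.1, $R_T$ is at least the Bayes risk minus a negligible term. Given $B$, the Bayes risk is $\operatorname{tr}\{Q(I+J)^{-1}\}$, where

$$\gamma'Q\gamma=V(\underline m_\gamma),\qquad \gamma'J\gamma=\underline m_\gamma'\Sigma^{-1}\underline m_\gamma.$$

This trace is the sum of the eigenvalues $\chi_1\ge\chi_2\ge\cdots$ of $Q$ relative to $I+J$. Restricting both forms to a subspace can only lower it.

First restrict to level $0$. By (P1) and (P2), each support contains $\lesssim n$ design points, and $|\Delta\phi_{0z}(X_t)|\lesssim n^{-1/2}$. By (A1), the restricted $J$ has norm $\lesssim N^{-s}(\kappa n+1/\kappa)$. This last quantity is at most $2$ for both choices of $N$ in Section 2.

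Let $\bar\phi_z$ be the sample mean of $\phi_{0z}(X_t)$. Then $\sum_z\bar\phi_z=1$ and $\bar\phi_z\lesssim1/N$. Also $\sum_z\phi_{0z}(X_t)^2\ge c$. So the restricted $Q$ has trace at least $\Lambda^{-6}N^{-s}(c-\max_z\bar\phi_z)$, and

$$R_T\gtrsim N^{-s}.\tag{A8}$$

This settles the case $\kappa>\kappa_*$. For the other case we extend vectors on the network to smooth functions.

**Lemma A.3** *For any $T^c\le N\le T$, on the above event, there is a linear map $g\mapsto\gamma$ on $\{g\in\mathbb R^N:\sum g_i=0\}$ such that*

*(i) $|\gamma|^2\lesssim N^s\mathcal E(g)$ and $|\gamma_{lz}|\lesssim r_l^{-s}\max\{|g_i-g_j|:\ell_{ij}\le C\Lambda2^l\}$;*

*(ii) $\gamma'J\gamma\lesssim\kappa n\{|g|^2+\mathcal E(g)\}+\mathcal E(g)/\kappa$;*

*(iii) $\gamma'Q\gamma\ge|g|^2/(4N)-\Lambda^C\mathcal E(g)/N$.*

**Proof** Call $(l,z)$ active if $\phi_{lz}(X_t)>0$ for some $t$. Choose such a $t$, and let $A_{lz}$ be a set of $\min(4^l,N)$ consecutive block indices that includes the block of $t$. By (P1), the points $B(0)+hS_i$, $i\in A_{lz}$, lie within $C\Lambda r_l$ of $r_lz$. Hence each $i$ belongs to $\lesssim1$ of these sets.

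Let $\bar g_{lz}$ be the mean of $g$ over $A_{lz}$, so that $\bar g_{Lz}=0$. If $(l,z)$ is active and $a_{zy}>0$, then $(l+1,y)$ is active. For active $(l,z)$ with $l<L$, define

$$\Lambda^{-3}r_l^s\gamma_{lz}=\sum_ya_{zy}(\bar g_{lz}-\bar g_{l+1,y}),$$

and set all other coefficients to zero.

The right side is an average of differences $g_i-g_j$ with $i\in A_{lz}$ and $\ell_{ij}\le C\Lambda2^l$. This gives the second part of (i). Each ordered pair has weight at most $2^{-4l}$, so Jensen's inequality gives

$$\gamma_{lz}^2\lesssim N^s\sum_{i\in A_{lz}}\sum_jc_{ij}(g_i-g_j)^2.$$

Summation gives the first part of (i).

By downward induction on $l$, the sum of the levels $l,\dots,L$ of $m_\gamma$, expanded in the splines of level $l$, has coefficient $\bar g_{lz}$ at each active index. Thus

$$m_\gamma(X_t)=\sum_z\bar g_{0z}\,\phi_{0z}(X_t).$$

Let $o_i=\max\{|g_j-g_i|:\ell_{ij}\le C\Lambda\}$, so that $\sum_io_i^2\lesssim\mathcal E(g)$. For $t$ in block $i$, the partition of unity gives

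$$|m_\gamma(X_t)-g_i|\le o_i,\qquad|\Delta m_\gamma(X_t)|\lesssim o_i\,n^{-1/2}.$$

Every block has between $n/2$ and $2n$ points. Now (ii) follows from (A1), and (iii) follows from $V(y+y')\ge V(y)/2-V(y')$. ∎

Let $\kappa\le\kappa_*$. Then $N^s\le C/\kappa$ and $\kappa n=\lambda/\kappa$, so (i) and (ii) give

$$\gamma'(I+J)\gamma\lesssim\{\lambda|g|^2+\mathcal E(g)\}/\kappa.$$

By (iii), there is $\mu_*\gtrsim1$ such that, whenever $\mu_k\le\mu_*$, we have $\gamma'Q\gamma\ge|g|^2/(8N)$ for all $g$ in the span of $v_2,\dots,v_k$. The map is then injective on that span. The Courant–Fischer theorem gives

$$\chi_{k-1}\gtrsim\frac{\kappa}{N(\lambda+\mu_k)}.$$

The indices with $\mu_k>\mu_*$ contribute at most $\kappa/\mu_*\lesssim N^{-s}$ to $\kappa G_N(\lambda)$, and this is covered by (A8). Summing over $k$ and taking expectations gives $R_T\gtrsim\kappa G_N(\lambda)$. ∎

### A.4 Proof of Theorem 3.2

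For $a\le s/(2s+1)$, the lower bound is (A8). For $a<s/(2s+1)$, the upper bound is in Theorem 3.1. It remains to bound $G_N(\lambda)$, with $N$ and $\lambda$ as in (2).

*Upper bounds.* By (P1), $c_{i,i+1}\gtrsim1$. Comparison with the path graph gives $\mu_{k+1}\gtrsim k^2/N^2$, and hence

$$G_N(\lambda)\lesssim\min(N,\lambda^{-1/2}).$$

Since $\kappa\min(N,\lambda^{-1/2})$ is of order $T^{-e(a)}$, this proves (i).

For $d=2,3$ we use two known results.

- $W$ can be coupled with a simple random walk $Z$ on $\mathbb Z^d$ so that $\max_{u\le N}|W(u)-Z_{\lfloor du\rfloor}|\le\Lambda^2$ w.o.p. (Zaitsev 1998).
- Let $L_r$ be the length of the loop-erasure of $Z$ stopped on leaving the ball of radius $r$. Then $EL_r=r^{\beta_d+o(1)}$ and $P(L_r>x\,EL_r)\le2e^{-cx}$ (Kenyon 2000 and Barlow and Masson 2010 for $d=2$; Shiraishi 2018 for $d=3$).

A union bound shows that the following hold w.o.p., for every starting time $k\le dN$ and every dyadic $1\le r\le\sqrt N$. The walk leaves the ball of radius $r$ about $Z_k$ after between $r^2/\Lambda^2$ and $r^2\Lambda^2$ steps. The loop-erasure of that piece has length at most $N^{\beta_d/2+o(1)}$.

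To join $Z_k$ to $Z_{k'}$ with $k<k'\le dN$, follow this loop-erasure for the largest dyadic $r$ with $r^2\Lambda^2\le k'-k$, and repeat from its endpoint. Each move removes a fraction at least $1/(4\Lambda^4)$ of the remaining time. After $\lesssim1$ moves fewer than $\Lambda^2$ steps remain, and we follow them directly.

Every point of the resulting lattice path is within distance $\lesssim1$ of a node. Any two nodes are therefore joined by a chain of at most $N^{\beta_d/2+o(1)}$ edges of conductance $\gtrsim1$. Hence $G_N(\lambda)\le N^{\beta_d/2+o(1)}$, which is the upper bound in (iii).

*Lower bounds.* Call $i<N$ a *wide cut* if

$$\ell_{jk}\ge\Lambda^{-2}\sqrt{k-j}\qquad\text{for all }j\le i<k.$$

Put $\xi_d=0$ for $d\ge4$.

**Lemma A.4** *Uniformly in $i$, the probability that $i$ is a wide cut is at least $N^{-\xi_d/2-o(1)}$.*

**Proof** Start two independent Brownian motions at distinct points of the unit sphere, and stop them at radius $M$. Define three events.

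- $A_M$: the paths are disjoint.
- $H_M$: each path meets the closed unit ball only at distance less than $\sigma$ from its starting point.
- $F_M$: each endpoint is farther than $3\sigma M$ from the other path.

For a sufficiently small fixed $\sigma\le1/12$ and all large $M$, the following hold.

(L1) $P(A_M)\le CM^{-\xi_d}$.

(L2) $P(A_M\cap H_M)\ge cM^{-\xi_d}$ if the starting points are at least $3\sigma$ apart.

(L3) Given the paths up to radius $M/e$, the probability of $A_M\cap F_M$ is at least $c$ times that of $A_M$.

For $d=2,3$ these are the up-to-constants estimates and the separation lemma of Lawler (1996). For $d=3$ see also Proposition 2.8, Proposition 3.10 and Lemma 3.2 of Lawler and Vermesi (2012). For $d\ge4$, $A_M$ holds almost surely and (L2) follows from transience. The hitting probability of a ball shows that $F_M$ then has conditional probability at least $1-2(6\sigma)^{d-2}\ge1/2$, which gives (L3).

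Call starting points admissible if they are at least $3\sigma$ apart. For such points, (L2) and (L3) give $P(H_{M/e}\cap A_M\cap F_M)\ge cM^{-\xi_d}$. A return from radius $M/e$ to the unit ball before radius $M$ has probability $O(1/\log M)$. Using (L1) at radius $M/e$, we conclude that for large $M$,

$$P(A_M\cap H_M\cap F_M)\ge cM^{-\xi_d}.$$

Let $E_M(\sigma')$ strengthen this event in two ways. The paths must be more than $\sigma'$ apart, and $H_M$ must hold with the ball of radius $1+\sigma'$ in place of the unit ball. These events increase to $A_M\cap H_M\cap F_M$ as $\sigma'\downarrow0$.

The conditions defining $E_M(\sigma')$ are open, and the stopped paths depend almost surely continuously on their starting points. By Fatou's lemma, $P(E_M(\sigma'))$ is lower semicontinuous in those points. Compactness then gives $\sigma'=\sigma'(M)>0$ with $P(E_M(\sigma'))\ge c'M^{-\xi_d}$ for all admissible starts, where $c'$ does not depend on $M$.

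Apply this to $W^\pm(u)=W(i-\frac12\pm u)-S_i$, extended to independent Brownian motions for all $u\ge0$. Their exit points from the unit ball are admissible with probability at least $c$. Call the part from the first hit of radius $M^k$ to the first hit of radius $M^{k+1}$ stage $k$. Require the rescaled event $E_M(\sigma')$ at every stage until radius $2\Lambda\sqrt N$ is passed. Success at one stage makes the next starting points admissible. Given $\eta>0$, the strong Markov property shows that all stages succeed with probability at least $N^{-\xi_d/2-\eta}$, provided $M$ is a large enough constant and $T$ is large.

On this event, stage $k\ge1$ of either path stays at distance at least $\min(\sigma',2\sigma)M^k$ from the other path up to the end of its stage $k$. For the same stage this is part of the event. For earlier stages, a point of stage $k$ either has norm above $(1+\sigma')M^k$, or lies within $\sigma M^k$ of a starting point that is at least $3\sigma M^k$ from the other path's past. Thus, until the last stage ends,

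$$1+|W^+(u)-W^-(v)|\ge c(M)\max\Big\{\sup_{[0,u]}|W^+|,\ \sup_{[0,v]}|W^-|\Big\}.$$

Finally, w.o.p. neither path reaches radius $2\Lambda\sqrt N$ by time $N$, and $\sup_{[0,u]}|W^\pm|\ge\sqrt u/\Lambda$ for all integers $1\le u\le N$. Taking $u=k-i$ and $v=i-j$ shows that $i$ is a wide cut for large $T$. Since $\eta$ is arbitrary, the lemma follows. ∎

Suppose $g_{i+1}=g_i$ except at wide cuts. Cauchy–Schwarz gives

$$\mathcal E(g)\le\sum_i(g_{i+1}-g_i)^2\sum_{j\le i<k}(k-j)\,c_{jk}\lesssim\sum_i(g_{i+1}-g_i)^2,\tag{A9}$$

because at a wide cut the inner sum is $\lesssim\sum_{v\ge1}v^{-s}<\infty$.

Let $d\ge4$, and let $\nu$ be the number of wide cuts. By (A9) and comparison with the path graph on $\nu+1$ vertices, $\mu_{k+1}\lesssim k^2/\nu^2$ for $1\le k\le\nu$. Since $\lambda\le1$,

$$\frac1N\sum_{k\ge2}\frac1{\lambda+\mu_k}\gtrsim\frac{\min(\nu^2,\nu\lambda^{-1/2})}N\ge\Big(\frac\nu N\Big)^2\min(N,\lambda^{-1/2}).$$

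Lemma A.4 gives $E\nu^2\ge(E\nu)^2\ge N^{2-o(1)}$. This proves (ii).

Let $d=2,3$ and $a\ge s/(2s-1)$, so that $\lambda\le CN^{-2}$. Now let $\nu$ count the wide cuts in $[N/3,2N/3]$. If $\nu\ge1$, let $g$ rise by $1/\nu$ at each of them and be constant elsewhere. Its centered squared norm is at least $cN$, so (A9) gives $\mu_2\lesssim1/(\nu N)$. The term $k=2$ alone yields

$$G_N(\lambda)\gtrsim E\nu\ge N^{1-\xi_d/2-o(1)}.$$

This is the lower bound in (iii). ∎

### A.5 Proof of Proposition 3.3

Put $s'=\max(s,2)$ and $N=\lfloor T^{1/(s'-1)}\rfloor$, and use the setting of A.3. Let $g$ be the centered vector that rises by $\zeta=\Lambda^{-C'}N^{-s'/2}$ at each of the $\nu$ wide cuts in $[N/3,2N/3]$ and is constant elsewhere.

The definition of a wide cut gives $|g_j-g_k|\le\zeta\Lambda^4\ell_{jk}^2$, and (A9) gives $\mathcal E(g)\lesssim N\zeta^2$. By Lemma A.3,

$$|\gamma_{lz}|\lesssim\zeta N r_l^{2-s}\le C\zeta N^{s'/2},\qquad\gamma'J\gamma\lesssim\zeta^2(N^2+TN)\le C\zeta^2N^{s'}.$$

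For a large constant $C'$, it follows that $m_\gamma\in\mathcal H$ and $\gamma'J\gamma\le1$. When $\nu\ge\sqrt N$, part (iii) of that lemma gives $V(\underline m_\gamma)\ge c\zeta^2\nu^2$.

Le Cam's two-point bound, applied conditionally to the functions $0$ and $m_\gamma$, shows that the conditional minimax risk is then at least $c\zeta^2\nu^2$. By Lemma A.4, its expectation is at least $N^{2-s'-o(1)}$, which is the stated bound. ∎

### A.6 Proof of Theorem 3.4

The covariance of $\Delta\epsilon$ has trace between $cT\kappa$ and $CT\kappa$, and norm at most $C\kappa$. Gaussian concentration gives $cT\kappa\le\sum(\Delta\epsilon_t)^2\le CT\kappa$ w.o.p. Also $\sum\{\Delta m(X_t)\}^2\le C\sum|\Delta X_t|^2\le C$ w.o.p.

Since $\kappa\ge1/T$, these bounds give $\hat\kappa\le C\kappa$. If $T\kappa$ exceeds a large constant, they give $\hat\kappa\ge c\kappa$. Otherwise the same inequality follows from $\hat\kappa\ge1/T$.

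So w.o.p. $\hat\kappa$ lies in a deterministic set of boundedly many values $\kappa'$, each within a constant factor of $\kappa$. For each of them, Assumption 2 holds with $\kappa'$ in place of $\kappa$ and a larger $C_0$, because the spectral densities are comparable. Theorem 3.1 shows that each $\hat m_{\kappa'}$ has worst-case risk $\lesssim R_T$. The risk of $\hat m_{\hat\kappa}$ is at most the sum of these risks plus a negligible term. ∎
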